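\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

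\title{Riemannian Convex Optimization under Spectral Contraction:
Sharp Dimension Dependence, Noisy Refinement, and Curvature-Free Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
A stationary Markov trajectory of length $N$ with $L^2$ contraction $\lambda$ is usually counted as $n=N(1-\lambda)/(1+\lambda)$ independent observations. We determine when this count is correct for convex stochastic optimization. On Euclidean balls, and on small geodesic balls of every $m$-dimensional Riemannian manifold, we find the minimax excess risk up to universal constants, jointly in $N$, $m$, $\lambda$, smoothness, and strong convexity. For Lipschitz convex losses and $\lambda\ge1/2$ it is $\min\{n^{-1/2}+\sqrt m/n,\ n^{-1/4}\}$. The independent-data rate therefore survives exactly when $m=O(n)$. Sample-average approximation (SAA) is not minimax, with or without Tikhonov regularization: its risk can be of order $n^{-1/4}$ where $n^{-1/2}$ is achievable. The optimal estimator adds Gaussian noise between proximal refinements, which turns $L^2$ contraction into approximate independence. On Hadamard manifolds we also obtain the rate $n^{-1/2}$ whenever $m^2\log(2N)\le\sqrt n$, with no lower curvature bound and no entropy term.
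\end{abstract}

\section{Introduction}

The covariance matrix of 300 sensor channels is a point on a manifold of dimension $45{,}150$. Suppose that $50{,}000$ consecutive readings form a Markov chain with $L^2$ contraction $0.98$. The usual variance bound then credits them with about $500$ independent observations, far fewer than the dimension. For independent data, dimension is no obstacle to minimizing a convex Lipschitz population loss. Nor is it an obstacle to estimating a mean vector from the dependent readings. This suggests that one can minimize the convex loss from the dependent readings as well as from $500$ independent ones. We show that this is false in general, and we compute the cost.

\citet{chq} study Riemannian sample-average approximation (SAA) along a stationary chain with contraction $\lambda$. Their bounds depend on the trajectory through $n=N/\tau_\lambda$, where $\tau_\lambda=(1+\lambda)/(1-\lambda)$, and their local guarantees require $n$ to exceed a multiple of the dimension $m$. They show that exact SAA is minimax for squared error under one constructed loss, and they list growing dimension as an open direction. Their results raise three questions about a whole class of losses. Is $n$ the correct sample size? What happens when $m$ exceeds $n$? Is SAA the right estimator?

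For independent data, regularized SAA has dimension-free excess risk \citep{ssss,liutong}, although unregularized SAA does not \citep{feldman,cly}. For Markov data, the standard upper and lower bounds involve the total-variation mixing time \citep{duchi,bresler,dorfman,beznosikov,sarkar}. Contraction alone gives no bound on this time, which can exceed the trajectory length even for finite chains. Under contraction alone, the uniform-convergence bound of \citet{chq} gives excess risk $\sqrt{m/n}$ for fixed bounded geometry, while the classical lower bound is $n^{-1/2}$. To our knowledge, the minimax dependence on $m$ has not been determined.

We determine it for convex and strongly convex losses, smooth or not. Table~\ref{tab:rates} lists the main cases. Dimension has no effect until it reaches $n$. It then costs a power of $m/n$, and finally the cost saturates at a dimension-free level that is polynomially worse than the independent-data rate.

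\begin{table}[htbp]
\centering\small
\caption{Minimax excess risk for $\lambda\ge1/2$, with unit radius and gradient bound. The last row applies for $\mu\ge\Phi$, with $\Phi$ defined in \eqref{eq:rates}.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Losses & $n$ independent draws & Contraction $\lambda$\\
\midrule
Convex & $n^{-1/2}$ & $\min\{n^{-1/2}+\sqrt m/n,\ n^{-1/4}\}$\\
Convex, $1$-smooth & $n^{-1/2}$ & $\min\{n^{-1/2}+\sqrt m/n,\ n^{-1/3}\}$\\
$\mu$-strongly convex, $K$-smooth & $(\mu n)^{-1}$ & $(\mu n)^{-1}\min\{1+m/n,\ K/\mu,\ \sqrt n\}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bound rests on a decoupling theorem. Take any bounded $m$-dimensional statistic of a block of length $b$. Adding Gaussian noise that inflates its variance by a factor of order $1+m\tau_\lambda/b$ makes it exponentially close to independent of the trajectory a few blocks later. We combine this with the iterative localization of \citet{fkt}; see also the proximal telescoping of \citet{davis}. \citet{fkt} add noise for privacy, calibrated to sensitivity to one observation. Here it is calibrated to the distance between two replicates, and its purpose is to reduce the risk. The rate $n^{-1/2}+\sqrt m/n$ has the same form as that of differentially private convex optimization \citep{bftt}. The principle that a spectral gap decouples short messages goes back to \citet{inw}.

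The lower bound uses a random walk on an expander. The population loss penalizes the direction of the sampling error, but no observed loss does. Penalties that a sample fails to see appear in \citet{ssss} and \citet{feldman}, where they defeat only some estimators. Dependence aligns them with the sampling error. A Gaussian version of the fingerprinting argument \citep{dssuv} then shows that every accurate estimator moves in the penalized direction.

Strong negative curvature makes covering numbers arbitrarily large, even in dimension two, so neither uniform convergence nor noise in a chart gives a uniform rate. For this case we introduce an estimator that restricts SAA to points on which two parts of the trajectory agree. In each fixed dimension and for large $n$, it attains $n^{-1/2}$ uniformly over all Hadamard manifolds.

Section~\ref{sec:setup} describes the model and the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses what remains open. Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds.

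\section{Methodology}\label{sec:setup}
\subsection{Statistical setting}

Let $\M$ be a smooth $m$-dimensional Riemannian manifold with distance $d$. The decision set $U$ is the closed geodesic ball of radius $r$ about an interior point $x_0$. The observations $\xi_1,\dots,\xi_N$ lie in a standard Borel space $\Xi$. Write $f(x)=\E_\pi\ell(x,\xi)$ and $f^*=\min_Uf$. For a block $B$ of consecutive indices put $L_B(x)=|B|^{-1}\sum_{i\in B}\ell(x,\xi_i)$, and let $L_N$ be the average over the whole trajectory. The constants $c,C$, and those implicit in $\asymp$, are universal.

\begin{assumption}\label{ass:chain}
The chain is stationary, with invariant law $\pi$ and kernel $\mathsf P$, and $\norm{\mathsf P}_{L_0^2(\pi)\to L_0^2(\pi)}\le\lambda$ for a given $\lambda\in(0,1)$. Moreover, $N\ge\tau_\lambda$.
\end{assumption}

Two measures of trajectory length will appear:
\[
 n=N/\tau_\lambda\ge1,\qquad J=N\log(1/\lambda).
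\]
Always $J\ge2n$, and $J\asymp n$ when $\lambda\ge1/2$.

\begin{assumption}\label{ass:ball}
The ball $U$ is compact and lies in a normal neighborhood of $x_0$. Any two of its points are joined by a unique minimizing geodesic, which stays in $U$. For each $y\in U$, the function $d(\cdot,y)^2$ is smooth on $U$ with Hessian at least $I$.
\end{assumption}

Every ball in a Hadamard manifold satisfies Assumption~\ref{ass:ball}. We call $U$ \emph{regular} if, in addition, the chart $\Log_{x_0}$ on $U$ and its inverse are both $2$-Lipschitz. Euclidean balls and all sufficiently small geodesic balls are regular.

\begin{assumption}\label{ass:loss}
Fix $G>0$, $\mu\in[0,1/32]$, and $K\in[1,\infty]$. The loss is measurable in $z$ and $C^1$ in $x$, with $\norm{\grad\ell(x,z)}\le G$. For all $x,y\in U$ and $z\in\Xi$,
\[
 \frac{\mu G}{2r}d(x,y)^2\le\ell(y,z)-\ell(x,z)-\inner{\grad\ell(x,z)}{\Log_xy}\le\frac{KG}{2r}d(x,y)^2 .
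\]
\end{assumption}

The parameters $\mu$ and $K$ are dimensionless, and $K=\infty$ imposes no smoothness bound. The minimax excess risk is
\[
 \mathfrak E=\sup_{(\Xi,\ell)}\ \inf_{\wh x}\ \sup_{(\pi,\mathsf P)}\ \E\{f(\wh x)-f^*\}.
\]
The infimum is over all randomized $U$-valued estimators that know $\ell$ and observe the full trajectory. Rescaling the metric and the loss multiplies all risks by $Gr$, so we take $G=r=1$ except where these constants are displayed. The normal chart then maps $U$ onto the Euclidean unit ball $\B$, whose norm we write as $|\cdot|$.

\subsection{Computed estimators}

\begin{definition}[Proximal SAA]\label{def:prox}
Let $\nu>0$ with $\nu\ge\mu$, and let $y\in U$. Write $\wt x(B,y,\nu)$ for a point that minimizes
\[
 L_B(x)+(\nu-\mu)\,d(x,y)^2
\]
over $U$ to within objective gap $\tau_\lambda/(\nu|B|)$. It is chosen by a fixed measurable rule from $y$, $\nu$, and the observations in $B$.
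\end{definition}

\begin{definition}[Noisy release]\label{def:release}
Let $\phi:\Xi^b\to\B$ be measurable, let $k\ge0$ be an integer, and put $a=b\log(1/\lambda)$. From $4b$ consecutive observations form
\[
 X=\phi(\xi_1,\dots,\xi_b),\qquad X'=\phi(\xi_{2b+1},\dots,\xi_{3b}).
\]
Let $\wh\rho$ be the least element of $\{2^{1-i}:0\le i\le k\}$ with $\wh\rho\ge|X-X'|$. The noisy release is
\[
 Y=X+100\,\wh\rho\,a^{-1/2}Z,
\]
where $Z\sim\mathcal N(0,I_m)$ is independent of the chain.
\end{definition}

\emph{Noisy refinement} with parameter $\nu$ runs $T=\lceil\log_2n\rceil$ stages from $y_0=x_0$. Stage $j$ uses the next $4b_j$ observations, where
\[
 b_j=\lfloor N/(8j^2)\rfloor,\qquad\nu_j=2^{j-1}\nu .
\]
For $j<T$, it forms the noisy release, with $k=2T$, of the statistic $\Log_{x_0}\wt x(\cdot,y_{j-1},\nu_j)$. Projecting the release onto $\B$ and applying $\Exp_{x_0}$ gives $y_j$. The output is $\wh x^{\rm nr}=\wt x(B,y_{T-1},\nu_T)$, where $B$ consists of the first $b_T$ indices of stage $T$. Note that $\sum_j4b_j<N$. If $n<2^{10}$, we simply set $\wh x^{\rm nr}=x_0$. The procedure requires $O(\log n)$ approximate strongly convex minimizations.

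The \emph{consensus estimator} uses no chart. Fix a $1/N$-net, in $\ell_1$, of the probability simplex in $\R^{m+1}$, with at most $(3N)^{m+1}$ elements. The \emph{list} of a block $B$ consists of the minimizers over $U$ of
\begin{equation}\label{eq:list}
 \sum_{j=0}^mw_j\,\ell(x,\xi_{i_j})+n^{-1/2}d(x,x_0)^2,
\end{equation}
indexed by $w$ in the net and $(i_0,\dots,i_m)\in B^{m+1}$. With $b=\lfloor N/3\rfloor$, form the lists of $\{1,\dots,b\}$ and $\{2b+1,\dots,3b\}$. Among the points of the first list within distance $6\sqrt n/N$ of the second, let $\wh x^{\rm con}$ minimize $L_N$. If there is no such point, return $x_0$.

\section{Theoretical Results}\label{sec:theory}
\subsection{Minimax rates on Riemannian manifolds}

Define
\begin{equation}\label{eq:rates}
\begin{gathered}
 \Gamma(\nu)=\min\Big\{1+\frac mJ,\ \frac K\nu,\ \sqrt n\Big\},\qquad
 \Phi=\min\Big\{\Big(\frac{1+m/J}n\Big)^{1/2},\ \Big(\frac Kn\Big)^{1/3},\ n^{-1/4}\Big\},\\
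 \nu_*=\max\{\mu,\Phi\},\qquad\Psi=\frac{\Gamma(\nu_*)}{\nu_*n}.
\end{gathered}
\end{equation}
The number $\Phi\in[n^{-1/2},1]$ is the fixed point of the decreasing map $\nu\mapsto\Gamma(\nu)/(\nu n)$. Hence $\Psi=\Phi$ for $\mu\le\Phi$, while $\Psi=\Gamma(\mu)/(\mu n)$ for $\mu\ge\Phi$. In both cases $\nu_*-\mu\le\Psi\le\nu_*$.

\begin{theorem}[Minimax excess risk]\label{thm:main}
For every $\M$ and every interior point $x_0$ there is $r_0=r_0(\M,x_0)>0$ with the following property. For all $r<r_0$ and all $N,\lambda,G,\mu,K$ allowed by Assumptions~\ref{ass:chain} and~\ref{ass:loss},
\[
 \mathfrak E\asymp Gr\,\Psi .
\]
For $\M=\R^m$ one may take $r_0=\infty$. The upper bound holds on every regular ball. The lower bound holds already for reversible chains with finitely many states.
\end{theorem}

For example, let $\mu=0$, $K=\infty$, and $\lambda\ge1/2$. The trajectory length needed for a small excess risk $\eps Gr$ is of order
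\[
 \tau_\lambda\Big(\frac1{\eps^2}+\min\Big\{\frac{\sqrt m}\eps,\ \frac1{\eps^4}\Big\}\Big).
\]
For $K=1$, replace $\eps^{-4}$ by $\eps^{-3}$. Letting $\lambda\downarrow0$ with $m$ fixed recovers the independent-data rates, since $J\to\infty$. For each fixed $\lambda>0$, however small, the slower rates occur in high enough dimension.

\subsection{Decoupling and noisy refinement}

\begin{theorem}[Decoupling]\label{thm:decouple}
Under Assumption~\ref{ass:chain}, let $Y$ be a noisy release. The joint law of $Y$ and $(\xi_i)_{i>4b}$ is within total-variation distance $3(k+1)\lambda^{b/4}$ of the product of its marginals. For every $v\in\R^m$,
\[
 \E|Y-v|^2\le C\Big(1+\frac ma\Big)\big(\E|X-v|^2+4^{-k}\big).
\]
\end{theorem}

No stability or tail condition is imposed on the statistic.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:chain}--\ref{ass:loss} hold, and let $\nu\in(0,1]$ with $\nu\ge\mu$. Then $\wt x=\wt x(\{1,\dots,N\},x_0,\nu)$ satisfies
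\begin{equation}\label{eq:saa}
 \E f(\wt x)-f^*\le\nu-\mu+\frac C{\nu n}\min\Big\{\frac K\nu,\ \sqrt n\Big\}.
\end{equation}
If $U$ is regular, noisy refinement satisfies
\begin{equation}\label{eq:nr}
 \E f(\wh x^{\rm nr})-f^*\le\nu-\mu+\frac C{\nu n}\Big(1+\frac mJ\Big).
\end{equation}
\end{theorem}

Taking $\nu=\nu_*$ and the estimator with the smaller bound proves the upper bound in Theorem~\ref{thm:main}.

\subsection{Suboptimality of sample-average approximation}

For deterministic $\kappa\ge0$, let $\wh x_\kappa$ minimize $L_N+\kappa\,d(\cdot,x_0)^2$ over $U$. The case $\kappa=0$ is exact SAA. Let $\Phi_\infty$ and $\Psi_\infty$ be the quantities in \eqref{eq:rates} with the terms containing $m$ deleted.

\begin{theorem}\label{thm:saa}
There is a universal $C_0$ such that, in the setting of Theorem~\ref{thm:main} and for $m\ge C_0J$,
\[
 \inf_{\kappa\ge0}\ \sup_{\Xi,\ell,\pi,\mathsf P}\ \E\{f(\wh x_\kappa)-f^*\}\asymp Gr\,\Psi_\infty .
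\]
\end{theorem}

Take $\lambda\ge1/2$, $m=\lceil C_0J\rceil$, and $\mu=0$. The minimax rate is then $n^{-1/2}$. Optimally regularized SAA attains only $n^{-1/4}$ for $K=\infty$ and $n^{-1/3}$ for $K=1$. For $\mu\ge\Phi_\infty$ it loses the factor $\min\{K/\mu,\sqrt n\}$.

\subsection{Rates without a lower curvature bound}

\begin{theorem}[Curvature-free rate]\label{thm:hadamard}
Let $U$ be a ball of any radius in any $m$-dimensional Hadamard manifold. Under Assumptions~\ref{ass:chain} and~\ref{ass:loss}, with $\mu=0$ and $K=\infty$,
\[
 \E f(\wh x^{\rm con})-f^*\le CGr\Big(\frac1{\sqrt n}+\frac{m^2\log(2N)}n\Big).
\]
Moreover, $cGr\,n^{-1/2}\le\mathfrak E\le CGr\,n^{-1/4}$. In particular, $\mathfrak E\asymp Gr\,n^{-1/2}$ whenever $m^2\log(2N)\le\sqrt n$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Under spectral contraction a trajectory provides two different resources. The number $n$ controls the variance of averages, and $J$ limits how much information can be carried from one block to a later one without disturbing it. Convex optimization uses both, and the ratio $m/J$ measures when the second runs short.

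Several questions remain. The estimators need an upper bound on $\lambda$. The matching lower bound is proved on balls whose admissible radius depends on the manifold, including its dimension. On larger curved balls the exact dimension dependence is open, and we do not claim that $m^2$ is optimal in Theorem~\ref{thm:hadamard}. The consensus estimator takes time exponential in $m$. Finally, we have not determined the exact risk of SAA for $m<C_0J$.

\appendix
\section*{Supplementary Material}

\section{Supporting results for estimation}\label{app:upper}
\subsection{A single proximal step}

Let $h$ take values in a Euclidean space, with $\norm h\le1$. Applying the contraction to each coordinate bounds the trace of the lag-$j$ covariance by $\lambda^j$. Therefore
\begin{equation}\label{eq:variance}
 \E\Big\|\frac1{|B|}\sum_{i\in B}h(\xi_i)-\E_\pi h\Big\|^2\le\frac{\tau_\lambda}{|B|}.
\end{equation}

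\begin{lemma}\label{lem:prox}
Fix $y\in U$, and let $p$ minimize $F=f+(\nu-\mu)d(\cdot,y)^2$ over $U$. Then
\[
 \E\,d\big(\wt x(B,y,\nu),p\big)^2\le\frac{8\tau_\lambda}{\nu^2|B|}.
\]
\end{lemma}

\begin{proof}
Let $F_B$ be the empirical version of $F$; it is $\nu$-strongly convex. Put $\eps=\tau_\lambda/(\nu|B|)$, $D=d(\wt x,p)$, and $\Delta=\norm{\grad L_B(p)-\grad f(p)}$. Optimality of $p$ gives $\inner{\grad F(p)}{\Log_p\wt x}\ge0$, so
\[
 \eps\ge F_B(\wt x)-F_B(p)\ge-\Delta D+\nu D^2/2 .
\]
Thus $D^2\le4\Delta^2/\nu^2+4\eps/\nu$. Since $p$ is deterministic, \eqref{eq:variance} applies to $\Delta$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:saa}]
Keep this notation, with $y=x_0$ and $|B|=N$. We have $f(p)\le F(p)\le f^*+\nu-\mu$. The Lipschitz bound gives $\E f(\wt x)\le f(p)+\sqrt8/(\nu\sqrt n)$. If $K<\infty$, smoothness of $f$ and convexity of $L_N$ give
\[
 F(\wt x)-F(p)\le\eps+(f-L_N)(\wt x)-(f-L_N)(p)\le\eps+\Delta D+KD^2/2 .
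\]
The right side has expectation at most $8K/(\nu^2n)$, and $f\le F$.
\end{proof}

\subsection{Agreement between separated blocks}

The next lemma shows that two separated blocks can agree only near a small deterministic set. The proof extracts an expanding subgraph by maximizing a density ratio, in the manner of \citet{ks}. It then applies the Poincar\'e inequality in the tangent space at a barycenter, as in \citet{gromov} and \citet{izeki}.

\begin{lemma}\label{lem:agree}
Let $U$ be a compact subset of a Hadamard manifold and let $\phi$ be a measurable, possibly randomized, map $\Xi^b\to U$. Let $X$ and $X'$ be its values on the blocks $\{1,\dots,b\}$ and $\{2b+1,\dots,3b\}$, with independent randomizations. For every $\rho>0$ and $\eps\in[\lambda^b,1]$ there is a deterministic set $\cC\subset U$ with $|\cC|\le2/\eps$ such that
\[
 \Pbb\{d(X,X')\le\rho,\ d(X,\cC)>67\rho\}\le2\sqrt\eps .
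\]
\end{lemma}

\begin{proof}
Round $X$ and $X'$ to points $\bar X,\bar X'$ of a finite $\rho/2$-net of $U$, and let $\varpi$ be their common law. For a set $W$ of atoms put
\[
 e(W)=\Pbb\{\bar X,\bar X'\in W,\ d(\bar X,\bar X')\le2\rho\}.
\]
The functions $\Pbb(\bar X\in W\mid\xi_b)$ and $\Pbb(\bar X'\in W\mid\xi_{2b+1})$ have mean $\varpi(W)$ and squared $L^2$ norm at most $\varpi(W)$. The Markov property and the contraction give
\begin{equation}\label{eq:mixing}
 e(W)\le\varpi(W)^2+\eps\,\varpi(W).
\end{equation}
Call an atom \emph{heavy} if the closed ball of radius $32\rho$ about it has mass at least $\eps/2$. Let $W_0$ be the set of the other atoms. We claim that $e(W_0)\le2\sqrt\eps$.

Suppose not. Put $\psi(s)=s^{3/2}+\sqrt\eps\,s$, and choose a nonempty $W\subset W_0$ maximizing $\vartheta=e(W)/\psi(\varpi(W))$. Since $\psi\le2$, we have $\vartheta>\sqrt\eps$. By \eqref{eq:mixing}, this forces $s=\varpi(W)>\eps$, and then $\psi(s)\le2s^{3/2}$. If $W$ is split into $W_1$ and $W_2$, of masses $ts$ and $(1-t)s$, maximality gives
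\[
 e(W)-e(W_1)-e(W_2)\ge\vartheta s^{3/2}\{1-t^{3/2}-(1-t)^{3/2}\}\ge\tfrac12e(W)\,t(1-t).
\]
Let $(A,A')$ have the law of $(\bar X,\bar X')$ given the event defining $e(W)$. Let $S,S'$ be independent with law $\varpi(\cdot\mid W)$. The last display says that every split of $W$ separates $S,S'$ with at most four times the probability that it separates $A,A'$. Integrating over level sets yields
\[
 \E|g(S)-g(S')|\le4\,\E|g(A)-g(A')|
\]
for real-valued $g$. Averaging over one-dimensional projections extends this to $g$ with values in a Euclidean space.

Take $g=\Log_o$, where $o$ is the Fr\'echet mean of $S$. This map is $1$-Lipschitz by nonpositive curvature, and $\E g(S')=0$. Hence
\[
 \E\,d(S,o)=\E|g(S)|\le\E|g(S)-g(S')|\le8\rho .
\]
The atoms of $W$ within $16\rho$ of $o$ therefore have total mass at least $s/2>\eps/2$. Each of them is heavy, a contradiction. This proves the claim.

Let $\cC$ be a maximal set of heavy atoms at mutual distances greater than $64\rho$. Their balls of radius $32\rho$ are disjoint, so $|\cC|\le2/\eps$. Outside an event of probability $2\sqrt\eps$, the inequality $d(X,X')\le\rho$ implies that $\bar X$ or $\bar X'$ is heavy. Then $d(X,\cC)\le67\rho$.
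\end{proof}

\subsection{Decoupling}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
The moment bound follows from $\wh\rho\le2|X-X'|+2^{1-k}$ and the equality in law of $X$ and $X'$.

For each of the $k+1$ possible values $\rho$ of $\wh\rho$, apply Lemma~\ref{lem:agree} in $\R^m$ with $\eps=e^{-a/2}$. Outside an event of probability $2(k+1)e^{-a/4}$, we obtain a partition into at most $2(k+1)e^{a/2}$ events $E$ determined by $\xi_1,\dots,\xi_{3b}$. On each $E$, $\wh\rho$ equals a constant $\rho$, and $|X-v|\le67\rho$ for a constant vector $v$.

Fix such an $E$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_m)$ with $\sigma=100\rho/\sqrt a$, and put
\[
 h_y(z)=\E[\mathbf 1_E\,\varphi(y-X)\mid\xi_{3b}=z].
\]
Restricted to $E$, the law of $(Y,\xi_{4b+1})$ has density $(\mathsf P^*)^{b+1}h_y(z)$ with respect to $dy\,\pi(dz)$. The product of its first marginal with $\pi$ has density $\E_\pi h_y$. By the contraction, the Cauchy--Schwarz inequality, and Jensen's inequality, their $L^1$ distance is at most
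\begin{align*}
 e^{-a}\int\norm{h_y}_{L^2(\pi)}\,dy
 &\le e^{-a}\Big(\E\,\mathbf 1_E\int\frac{\varphi(y-X)^2}{\varphi(y-v)}\,dy\Big)^{1/2}\\
 &=e^{-a}\big(\E\,\mathbf 1_E\,e^{|X-v|^2/\sigma^2}\big)^{1/2}\le e^{-3a/4}.
\end{align*}
Summing over $E$ and adding twice the exceptional probability gives $L^1$ distance at most $6(k+1)e^{-a/4}$. Total variation is half of this. Given $\xi_{4b+1}$, the rest of the trajectory is independent of $Y$, so the bound extends to $(\xi_i)_{i>4b}$.
\end{proof}

\subsection{Expected risk of noisy refinement}

\begin{proof}[Proof of \eqref{eq:nr}]
The excess loss is at most $2$, so we may assume $n\ge2^{10}$. Then $b_j\ge N/(16j^2)$ for $j\le T$.

First consider an ideal run, in which the stages use independent stationary trajectories. Let $p_j$ minimize $f+(\nu_j-\mu)d(\cdot,y_{j-1})^2$ over $U$. Then
\begin{equation}\label{eq:telescope}
 f(p_1)\le f^*+\nu-\mu,\qquad f(p_{j+1})\le f(p_j)+2\nu_j\,d(y_j,p_j)^2 .
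\end{equation}
Condition on $y_{j-1}$. Since $\nu_j\le n$, we have $4^{-k}\le n^{-4}\le\tau_\lambda/(\nu_j^2b_j)$. Lemma~\ref{lem:prox}, the moment bound in Theorem~\ref{thm:decouple}, regularity of the chart, and nonexpansiveness of the projection give
\[
 \E\,d(y_j,p_j)^2\le C\Big(1+\frac{j^2m}J\Big)\frac{j^2}{\nu_j^2n}.
\]
Because $\sum_jj^42^{-j}<\infty$, summing \eqref{eq:telescope} gives
\[
 \E f(p_T)-f^*\le\nu-\mu+\frac{C}{\nu n}\Big(1+\frac mJ\Big).
\]
Lemma~\ref{lem:prox} also gives $\E\,d(\wh x^{\rm nr},p_T)\le CT/(2^T\nu\sqrt n)\le C/(\nu n)$. This proves \eqref{eq:nr} for the ideal run.

For the actual run, consider the pair formed by $y_j$ and all observations after stage $j$. Let $\eta_j$ be its total-variation distance from the pair formed by the ideal $y_j$ and an independent stationary trajectory. Then $\eta_0=0$. At stage $j$, replace the input pair by its ideal version, at cost $\eta_{j-1}$. Then condition on $y_{j-1}$ and apply Theorem~\ref{thm:decouple}. This gives
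\[
 \eta_j\le\eta_{j-1}+3(2T+1)e^{-J/(64j^2)} .
\]
Consequently $\eta_{T-1}\le CT^2e^{-n/(32T^2)}\le C/n$. The risks of the two runs differ by at most $2\eta_{T-1}\le C/(\nu n)$.
\end{proof}

\subsection{Expected risk on Hadamard manifolds}

We use Bernstein's inequality for stationary chains with contraction $\lambda$ \citep[Theorem~1]{jsf}. It implies that, if $|h-\E_\pi h|\le M$, then
\[
 \Pbb\Big\{\Big|\frac1{|B|}\sum_{i\in B}h(\xi_i)-\E_\pi h\Big|>t\Big\}
 \le2\exp\Big(-\frac{c\,|B|\,t^2}{\tau_\lambda(\operatorname{Var}_\pi h+Mt)}\Big).
\]
In particular, for $0\le h\le4$,
\begin{equation}\label{eq:chernoff}
 \Pbb\Big\{\frac1{|B|}\sum_{i\in B}h(\xi_i)\le\frac12\E_\pi h\Big\}\le2\exp(-c\,|B|\,\E_\pi h/\tau_\lambda).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hadamard}]
The bound $\mathfrak E\le Cn^{-1/4}$ is \eqref{eq:saa} with $\nu=n^{-1/4}$. The lower bound is proved in Appendix~\ref{app:twopoint}. For the main bound, put
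\[
 \Lambda=m\log(2N),\qquad q=C'\Lambda/n,\qquad\kappa=n^{-1/2},\qquad\rho=6\sqrt n/N\le6\kappa,
\]
with $C'$ a large universal constant. We may assume that $m\Lambda/n$ is below a small universal constant, so that $(m+1)q<1$.

\emph{Step 1: a deterministic near-minimizer.}
Let $\pi_x$ be the law of $\grad\ell(x,\xi)$. Call $g\in T_x\M$ \emph{deep} if every closed half-space containing $g$ has $\pi_x$-mass at least $q$. Equivalently, $g$ lies in every closed half-space of mass greater than $1-q$. Deep vectors have norm at most one. Let $D(x)$ be the compact convex set of deep vectors within $2(m+1)q$ of $\grad f(x)$.

Any $m+1$ closed half-spaces of mass greater than $1-q$ meet in a set of mass greater than $1-(m+1)q$. The conditional mean on this set lies in all of them and within $2(m+1)q$ of $\grad f(x)$. Helly's theorem shows that $D(x)$ is nonempty.

The map $D$ has closed graph. Indeed, a vector that is not deep lies in the interior of a closed half-space of mass less than $q$. By the portmanteau theorem, this persists under small changes of $x$ and of the vector.

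Represent vectors as covectors in the normal chart, where $U$ is the convex set $\B$. Kakutani's theorem gives a solution of the variational inequality for $D+\kappa\grad d(\cdot,x_0)^2$ on $\B$. Since geodesics between points of $U$ stay in $U$, we obtain $p\in U$ and $g\in D(p)$ with
\begin{equation}\label{eq:vi}
 \inner{g+\kappa\grad d(\cdot,x_0)^2(p)}{\Log_py}\ge0\qquad(y\in U).
\end{equation}
With $\beta=4(m+1)q+4\kappa$, it follows that
\begin{equation}\label{eq:near}
 \inner{\grad f(p)}{\Log_py}\ge-\beta\quad(y\in U),\qquad f(p)\le f^*+\beta .
\end{equation}

\emph{Step 2: both lists come close to $p$.}
Take a $1/N$-net of the unit sphere of $T_p\M$ with at most $(3N)^m$ elements. For each $u$ in the net, the set $\{z:\inner u{\grad\ell(p,z)-g}\ge0\}$ has mass at least $q$. By \eqref{eq:chernoff}, both blocks visit all these sets with probability at least $1-1/N$.

On this event, separation shows that $g$ is within $2/N$ of the convex hull of each block's gradients at $p$. By Carath\'eodory's theorem, each block has an objective \eqref{eq:list} whose gradient at $p$ is within $3/N$ of the vector in \eqref{eq:vi}. This objective is $2\kappa$-strongly convex, so its minimizer is within $3/(\kappa N)=\rho/2$ of $p$. The set defining $\wh x^{\rm con}$ is therefore nonempty, and $L_N(\wh x^{\rm con})\le L_N(p)+\rho$.

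\emph{Step 3: agreement.}
Each list has $S\le(3N^2)^{m+1}$ entries. Apply Lemma~\ref{lem:agree} to a uniformly chosen entry, with $\eps=(S^2N)^{-2}$. Our assumption on $m\Lambda/n$ ensures $\eps\ge\lambda^b$. We obtain a deterministic set $\cC$ with $|\cC|\le e^{C\Lambda}$. Each pair of entries is chosen with probability $S^{-2}$. Hence, with probability at least $1-2S^2\sqrt\eps=1-2/N$, every entry of the first list within $\rho$ of the second is within $67\rho$ of $\cC$. Together with Step~2, this gives $y\in\cC$ with
\[
 d(y,\wh x^{\rm con})\le67\rho,\qquad L_N(y)\le L_N(p)+68\rho .
\]

\emph{Step 4: comparison on $\cC$.}
Following \citet{cly}, we apply Bernstein's inequality to the Bregman divergences
\[
 h_x(z)=\ell(x,z)-\ell(p,z)-\inner{\grad\ell(p,z)}{\Log_px}\in[0,4].
\]
By \eqref{eq:chernoff}, with probability at least $1-1/N$,
\[
 \E_\pi h_x\le\frac2N\sum_{i=1}^Nh_x(\xi_i)+\frac{C\Lambda}n\qquad\text{for all }x\in\cC .
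\]
Let $\Delta=\norm{\grad L_N(p)-\grad f(p)}$. By \eqref{eq:near}, the empirical mean of $h_y$ is at most $68\rho+\beta+2\Delta$. Convexity of $L_N$ gives $\inner{\grad f(p)}{\Log_py}\le68\rho+2\Delta$. Since $f(y)-f(p)=\E_\pi h_y+\inner{\grad f(p)}{\Log_py}$, we conclude that
\[
 f(\wh x^{\rm con})-f^*\le C(\beta+\rho+\Delta+\Lambda/n)
\]
outside an event of probability $4/N$. Finally, $\E\Delta\le n^{-1/2}$ by \eqref{eq:variance}.
\end{proof}

\section{Minimax constructions}\label{app:lower}
\subsection{Reduction to a normal chart}

As $r\downarrow0$, the rescaled metric in normal coordinates converges smoothly to the Euclidean metric on bounded sets. Using this and Hessian comparison, choose $r_0$ so that the following hold after rescaling, for every $r<r_0$.
\begin{enumerate}
\item[(i)] $U$ is regular, and $d(\cdot,x_0)^2$ has Hessian at most $4I$ on $U$.
\item[(ii)] The points $p_\pm=\Exp_{x_0}(\pm2e_1)$ are at distance $4$, and $d(\cdot,p_\pm)$ are smooth on $U$ with Hessians between $0$ and $2I$.
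\item[(iii)] In coordinates, each unit-speed geodesic $v(\cdot)$ in $U$ satisfies $1/2\le|\dot v|^2\le2$ and $|\ddot v|\le\omega|\dot v|^2$, where $\omega=1/(8\sqrt m)$.
\end{enumerate}
In $\R^m$ these hold for every radius.

\begin{lemma}\label{lem:chart}
Let $\max\{4\mu,\omega\}\le\nu\le1/8$. Suppose $\phi:\R^m\to\R$ is $\nu$-strongly convex, $\nabla\phi$ is $K/4$-Lipschitz, and $|\nabla\phi|\le1/2$ on $\B$. Then $\phi\circ\Log_{x_0}$ satisfies Assumption~\ref{ass:loss}.
\end{lemma}

\begin{proof}
Along a unit-speed geodesic, the derivative $\inner{\nabla\phi(v)}{\dot v}$ is Lipschitz and bounded by one. Almost everywhere, its derivative lies between $(\nu-\omega/2)|\dot v|^2\ge\mu$ and $(K/4+\omega/2)|\dot v|^2\le K$.
\end{proof}

\subsection{The two-point family}\label{app:twopoint}

This part is classical. For $z\in\{+,-\}$ let $\ell(x,z)=\frac18d(x,p_z)+\mu\,d(x,x_0)^2$, which is admissible by (i) and (ii). Let $\pi_\pm$ give mass $(1\pm\eps)/2$ to $+$, with population losses $f_\pm$. The triangle inequality gives $f_++f_-\ge1/2$, while $f_\pm(\Exp_{x_0}(\pm se_1))=1/4-\eps s/8+\mu s^2$. At every point, the two excess losses therefore sum to at least
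\[
 2\max_{0\le s\le1}(\eps s/8-\mu s^2)\ge c\min\{\eps,\eps^2/\mu\}.
\]
Use the refresh kernels $\lambda\delta_z+(1-\lambda)\pi_\pm$. After revealing the refresh times, the Kullback--Leibler divergence between the path laws is at most $C\eps^2\{1+N(1-\lambda)\}\le C\eps^2n$. Le Cam's method with $\eps=cn^{-1/2}$ gives
\[
 \mathfrak E\ge c\min\{n^{-1/2},(\mu n)^{-1}\}.
\]
This proves Theorem~\ref{thm:main} when $m<C_0J$, for any universal $C_0$. On a Hadamard manifold the functions $d(\cdot,p_\pm)$ are convex and $d(p_+,p_-)=4$ for every radius. The same argument thus gives the lower bound in Theorem~\ref{thm:hadamard}.

\subsection{An expander family}\label{app:expander}

Assume from now on that $m\ge C_0J$, where $C_0$ is chosen last. We may take $K$ finite, because replacing $K$ by $\min\{K,\sqrt n\}$ leaves $\Phi$, $\Psi$, $\Phi_\infty$, and $\Psi_\infty$ unchanged. Fix $\nu$ with
\begin{equation}\label{eq:nu}
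 \max\{4\mu,\ 1/(8\sqrt n)\}\le\nu\le1/8 .
\end{equation}
Since $m\ge n$, Lemma~\ref{lem:chart} applies with this $\nu$.

\emph{The chain.}
For every perfect square $V$ there is an $8$-regular multigraph on $V$ vertices whose random-walk kernel $Q$ has contraction at most $\lambda_0=5\sqrt2/8$ \citep[Theorem~8.2]{hlw}. If $\lambda\le\lambda_0$, use the kernel $Q^s$ with $s=\lceil\log\lambda/\log\lambda_0\rceil$. Otherwise use $(1-\gamma)I+\gamma Q$ with $\gamma=(1-\lambda)/(1-\lambda_0)$. Both kernels are reversible for the uniform law and have contraction at most $\lambda$.

Put $k=\lceil C_1J\rceil$ and $a_0=\lceil C_1n\rceil$. Call a trajectory \emph{short} if it takes at most $k$ steps of $Q$ and at most $a_0$ distinct vertices are observed. For a large universal $C_1$, this has probability at least $0.99$. For the first kernel it always holds, and for the second it follows from Markov's inequality.

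Choose $V$ between $10^6a_09^{2k}$ and four times this number. Let $\cA$ consist of all nonempty subsets of the vertex sets of $k$-step walks. Then $|\cA|\le V8^k2^{k+1}\le e^{C_2J}$. For each $A\in\cA$, at most $9^{2k}\le V/2$ vertices lie within graph distance $k$ of $A$.

\emph{The loss.}
Set
\[
 \sigma=2^{-8},\qquad\delta_0=\frac\sigma{\nu\sqrt{a_0}}\le\frac1{32},\qquad t=\frac{\delta_0}{32}.
\]
Let $H(s)=Ks^2/16$ for $0\le s\le1/K$, continued linearly with slope $1/8$. Then $H(s)\ge\frac1{16}\min\{s,Ks^2\}$. A state is a triple $z=(i,y,\mathcal U)$ consisting of a vertex, a vector, and a finite list of vectors. In normal coordinates, define
\[
 \ell(v,z)=\frac\nu2|v|^2-\inner{[y]}v+H\big(\dist(v,P_{\mathcal U})\big),\qquad
 P_{\mathcal U}=\{v:\inner uv\le t\text{ for all }u\in\mathcal U\}.
\]
Here $[y]$ is the projection of $y$ onto the ball of radius $1/4$. The last term of the loss is a Moreau envelope of $\frac18\dist(\cdot,P_{\mathcal U})$, so it is convex, $1/8$-Lipschitz, and $K/8$-smooth. By Lemma~\ref{lem:chart}, the loss is admissible.

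\emph{The prior.}
Let $0\le R\le\min\{1/4,\ c_1\delta_0\sqrt{m/J}\}$. Draw independent vectors $\theta\sim\mathcal N(0,R^2I/m)$ and $g_i\sim\mathcal N(0,I/m)$, one for each vertex. For a vertex set $A$ put $u_A=|A|^{-1/2}\sum_{i\in A}g_i$, and write $u_{\rm all}$ when $A$ contains every vertex. Attach to vertex $i$ the state $(i,y_i,\mathcal U_i)$, where
\[
 y_i=\nu\theta+\sigma g_i,\qquad
 \mathcal U_i=(u_A:\ A\in\cA\text{ is at graph distance greater than $k$ from }i).
\]
Each realization of the prior defines a chain satisfying Assumption~\ref{ass:chain}.

Let $A_0$ be the set of observed vertices. If the trajectory is short, then $A_0\in\cA$ and $A_0$ has graph diameter at most $k$. Hence
\begin{equation}\label{eq:hidden}
 \text{the observed lists $\mathcal U_i$ involve only the vectors $g_j$ with $j\notin A_0$.}
\end{equation}

\emph{The population loss.}
Let $\mathcal G$ be the event that $R/2\le|\theta|\le2R$, that $|u_{\rm all}|\le2$, and that
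\[
 1/2\le|u_A|\le2,\qquad\inner{u_A}\theta\le t/2\qquad\text{for all }A\in\cA .
\]
Gaussian tail bounds give
\[
 \Pbb(\mathcal G^c)\le Ce^{C_2J}\big(e^{-cm}+e^{-cJ/c_1^2}\big)\le0.01,
\]
once $c_1$ is small and $C_0$ is large.

Work on $\mathcal G$. Singletons belong to $\cA$, so $|y_i|\le1/4$ and $[y_i]=y_i$. Put $\theta'=\theta+\sigma u_{\rm all}/(\nu\sqrt V)$. Then $|\theta'-\theta|\le\delta_0/500$. It follows that $\theta'\in\B$ and $\inner{u_A}{\theta'}\le t$ for all $A\in\cA$. Thus $\theta'$ minimizes the quadratic part of $f$, and all penalties vanish there. Each $u_A$ belongs to the lists of at least half the vertices, so
\begin{equation}\label{eq:excess}
 f(v)-f^*\ge\frac\nu2|v-\theta'|^2+\frac12H\Big(\frac{(\inner{u_A}v-t)_+}2\Big)\qquad(A\in\cA).
\end{equation}
In particular, if $\inner{u_A}v\ge\delta_0/8$ for some $A\in\cA$, then
\begin{equation}\label{eq:penalty}
 f(v)-f^*\ge\frac12H(\delta_0/32)\ge\frac c{\nu n}\min\Big\{\frac K\nu,\ \sqrt n\Big\}.
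\end{equation}

\subsection{The lower bound for all estimators}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $m\ge C_0J$]
Take $\nu=\max\{4\mu,\Phi/8\}$, which satisfies \eqref{eq:nu}, and the largest permitted $R$. For $C_0\ge c_1^{-2}$ we have $R\ge\delta_0$. Let $\wh v$ be any estimator, written in normal coordinates.

Condition on a short vertex trajectory; the vertex trajectory is independent of the prior. Put
\[
 \delta=\frac\sigma{\nu\sqrt{|A_0|}}\ge\delta_0,\qquad\zeta=u_{A_0}-\frac\delta{R^2}\theta .
\]
For $i\in A_0$,
\[
 \operatorname{Cov}(\zeta,y_i)=\big(\sigma|A_0|^{-1/2}-\delta\nu\big)I/m=0 .
\]
The vector $\zeta$ is also uncorrelated with $g_j$ for $j\notin A_0$. By joint Gaussianity and \eqref{eq:hidden}, it is independent of the observations. Its symmetry then gives $\inner\zeta{\wh v}\ge0$ with conditional probability at least $1/2$. Consequently, with probability at least $0.4$, the trajectory is short, $\mathcal G$ holds, and
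\[
 \inner{u_{A_0}}{\wh v}\ge\frac\delta{R^2}\inner\theta{\wh v}.
\]

On this event there are two cases. If $|\wh v-\theta|\ge|\theta|/2$, then $|\wh v-\theta'|\ge R/5$, and \eqref{eq:excess} gives excess loss at least $\nu R^2/50$. Otherwise $\inner\theta{\wh v}\ge|\theta|^2/2\ge R^2/8$. Then $\inner{u_{A_0}}{\wh v}\ge\delta_0/8$, and \eqref{eq:penalty} applies. The Bayes risk is therefore at least
\[
 c\min\Big\{\nu,\ \frac m{J\nu n},\ \frac K{\nu^2n},\ \frac1{\nu\sqrt n}\Big\}.
\]
Since $m\ge J$, $\nu\asymp\nu_*$, and $\nu_*\ge\Psi$, this is at least $c\Psi$.
\end{proof}

\subsection{The lower bound for SAA}

\begin{proof}[Proof of Theorem~\ref{thm:saa}]
The upper bound is \eqref{eq:saa} with $\nu=\max\{\mu,\Phi_\infty\}$. For the lower bound, take $\nu=\max\{4\mu,\Phi_\infty/8\}$. In normal coordinates the regularizer is exactly $\kappa|v|^2$.

If $\kappa>\nu/2$, use the deterministic loss $\frac\nu2|v-\theta|^2$ with $|\theta|=1/2$. The estimator is $\nu\theta/(\nu+2\kappa)$, and its excess loss is at least $\nu/32\ge c\Psi_\infty$.

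If $\kappa\le\nu/2$, use Appendix~\ref{app:expander} with $R=0$. Let $\wh p_i$ be the empirical frequency of vertex $i$, and put
\[
 \wh g=\sum_i\wh p_i\,g_i,\qquad w=\frac{\sigma\wh g}{\nu+2\kappa}.
\]
The point $w$ minimizes the quadratic part of the regularized empirical loss. Applying \eqref{eq:variance} to the vector of vertex indicators gives $\E|\wh g|^2=\E\sum_i\wh p_i^2\le1/V+1/n\le2/n$. With probability at least $0.99$, therefore,
\[
 |w|\le15\sigma/(\nu\sqrt n)\le\min\{1,C\delta_0\}.
\]
Given a short vertex trajectory, $w$ is independent of the observed lists by \eqref{eq:hidden}. If $|w|\le C\delta_0$, some vector $u$ in these lists has $\inner uw>t$ with conditional probability at most $e^{C_2J-cm}\le0.01$. Outside these exceptional events, every observed penalty vanishes at $w$, so $\wh x_\kappa=\Exp_{x_0}w$.

Given the vertex trajectory, the centered Gaussian vector $\wh g-|A_0|^{-1/2}u_{A_0}$ is independent of $u_{A_0}$. Hence $\inner{u_{A_0}}{\wh g}\ge|A_0|^{-1/2}|u_{A_0}|^2$ with probability at least $1/2$. On $\mathcal G$, for a short trajectory, this implies $\inner{u_{A_0}}w\ge\delta_0/8$. Thus \eqref{eq:penalty} applies to $\wh x_\kappa$ with probability at least $0.4$, and the risk is at least $c\Psi_\infty$.
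\end{proof}

\end{document}
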